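# REWIND: THE EXACT COST OF INTERRUPT-AND-REGENERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming detector can raise a calibrated alarm when a language model hallucinates, but an alarm does not produce a faithful output. The system must also decide how much to erase, when to resume, and what to show. We determine the cost of this loop in the change-point model, where each new piece of text is wrong with probability $\varepsilon$ and shifts all later scores. We prove an explicit lower bound on the detector effort of *every* adaptive search, including searches that branch and revisit old prefixes. A rule with one draft, one running statistic and two thresholds attains the bound up to boundary overshoot, under conditional moment assumptions alone. For Brownian evidence at $D$ nats per unit effort there is no overshoot, and the optimal effort per delivered piece on long outputs is exactly

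$$\frac{2(h+\sinh h)}{D},\qquad h=\log\frac1{1-\varepsilon}.$$

For such evidence we also find the exact trade-off between effort and display buffer, and the optimal streaming rule at every token price. Finally, when a fixed detector scores each piece once, the least token overhead is $(1+o(1))\,\varepsilon\log(1/\varepsilon)/D_1$ as $\varepsilon\to0$, where $D_1$ is the post-onset information per score.

## 1 INTRODUCTION

The purpose of monitoring a language model is to deliver faithful text. SeqGuard (Anonymous, 2026) handles the first step. It turns streaming scores into bets and, under conditional calibration, bounds the chance of ever interrupting a faithful output.

Its measurements leave three problems open. The first is *rollback*: its proposed rule removes the whole hallucinated span in only 51–72% of detections. The second is *exposure*: most alarms come after the false claim has been shown. The third is *cost*: its accounting does not charge for the replacement text, which can be wrong again. Restarting from scratch cannot scale, because an attempt of $n$ pieces is faithful with probability $(1-\varepsilon)^n$.

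We treat the whole loop as one control problem. A controller may grow any tree of drafts and score any prefix, so best-of-$N$, beam search and tree search are all allowed. Its state is a posterior on a growing tree, which makes dynamic programming unpromising. We show that the expected cost nevertheless splits into one term per piece, and that each term depends on just two numbers. A tangent-line inequality then bounds all controllers at once.

**Contributions.** **(1)** We prove a lower bound for every search, detector and hallucination rate, including the price of a short display buffer (Theorem 1). **(2)** We give a rule, REWIND, that attains it up to overshoot (Theorem 2). This yields the exact optimum for Brownian evidence and shows that branching cannot improve it (Corollary 1). **(3)** When tokens also have a price, the same family is optimal among streaming rules (Theorem 3). **(4)** With one score per piece, as in SeqGuard, we find the sharp token overhead for rare hallucinations (Theorem 4).

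## 2 RELATED WORK

**Streaming monitors.** SeqGuard and Schirmer et al. (2026) control false alarms. Itkin (2026) treats hallucination onset as a change point and bounds detection delay. Zhang et al. (2026) implement rewinding inside an inference server. Our question is the minimum cost of finishing the output after the alarms.

**Backtracking with noisy tests.** Backtracking random walks remove the logarithmic cost of repeating each noisy test (Feige et al., 1994), and REWIND belongs to that family. For language models, Meyerson et al. (2025) reach $n$ correct steps by voting, at cost $\Theta(n\log n)$. Yu et al. (2025) determine when trace-back improves accuracy in a two-state model close to ours. Rohatgi et al. (2025) use stochastic backtracking to tolerate imperfect value functions. Sharp constants are known for noisy binary search (see Dereniowski et al., 2021), where the object searched is fixed. Chandrasekaran & Karp (2014) optimally find one biased coin in an infinite supply, which is our problem with $n=1$. To our knowledge, the optimal cost of building a long faithful path was not known.

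**Sequential testing.** Exact optima are classical for one test (Wald & Wolfowitz, 1948) and for one alarm (Shiryaev, 1963). We borrow Wald's (1945) test and identity, Shiryaev's posterior statistic, Ville's (1939) inequality, and belief propagation on trees (Pearl, 1988). Writing sampling cost as a function of the final posterior follows Morris & Strack (2019). The new step is the decomposition over an adaptively grown tree.

## 3 METHOD

### 3.1 SETTING

A *piece* is the text between two checkpoints. We identify it with the prefix that it ends, so pieces form a tree rooted at the empty prefix. Each new piece is hallucinated independently with probability $\varepsilon\in(0,1)$. A prefix is *faithful* if it contains no hallucinated piece. An *onset* is an unfaithful piece whose parent is faithful.

A *search* has three operations. It can **write** a fresh piece after any existing prefix, **score** any written prefix, or **display** a child of the last displayed prefix. It acts on the scores and its own randomness, and halts once $n$ pieces are displayed. A search, specified for each $n$, is *reliable* if it halts almost surely and the probability of an unfaithful output tends to zero.

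Given the past and the true labels, a score has law $P$ on a faithful prefix and $Q$ otherwise. We assume that $P\ne Q$ and that

$$D_0=\mathrm{KL}(P\|Q),\qquad D_1=\mathrm{KL}(Q\|P)$$

are finite. Write $\ell=\log(dP/dQ)$ for the evidence in a score. Then $e^{-\ell}$ is an e-value against faithfulness, and $D_1$ is its post-onset growth rate.

We also allow the *Brownian detector*. Its accumulated $\ell$ is a Brownian motion with variance $2D$ per unit time, and drift $+D$ on faithful prefixes and $-D$ otherwise. One scoring operation runs to a stopping time with finite mean under both laws and is charged its duration. Here $D_0=D_1=D$.

Let $G$ be the expected number of writes. Let $S=S_0+S_1$ be the expected number of scores (or scoring time), split between faithful and unfaithful prefixes.

A search has *buffer* $B$ if, for every $t\le n$, it displays piece $t$ before writing any piece deeper than $t+B$. It is *streaming* if it keeps a single draft, writes and scores only at the end of that draft, and backtracks only by erasing undisplayed pieces for good.

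Throughout, logarithms are natural and

$$h=\log\frac1{1-\varepsilon},\quad \kappa=\frac{\varepsilon}{1-\varepsilon},\quad g(z)=\varepsilon+(1-\varepsilon)z,\quad y(r)=\frac{\varepsilon}{e^r-1}.$$

### 3.2 A LOWER BOUND FOR EVERY SEARCH

For $r>0$ define

$$c(r)=\frac{r+h}{D_0}+\frac{\kappa\,(1+y(r))}{D_1}.\tag{1}$$

**Theorem 1 (Cost of faithful generation).** *Every reliable search satisfies*

$$\liminf_{n\to\infty}S/n\ \ge\ \min_{r>0}c(r).$$

*If it also has $G=O(n)$ and buffer $B\le\beta\log n$, the minimum may be restricted to $r\ge1/\beta$.*

The proof is in Appendix A.2. The parameter $r$ is the average rate at which the final posterior probability of an error decays as one moves back along the output. A large $r$ spends scores on confirming faithful text. A small $r$ lets the search build on errors. A short buffer forces $r$ to be large.

### 3.3 THE RULE

REWIND has parameters $r>0$ and $\zeta\in(0,1)$. Put $A=e^{r+h}$ and $\zeta'=g(\zeta)$. The rule keeps one draft and one wealth $W$.

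1. If the draft is empty, write a piece and set $W=1$.
2. Score the draft repeatedly, multiplying $W$ by $e^\ell$, until $W\notin(\zeta,A)$.
3. If $W\ge A$, *accept*: write the next piece and set $W=1$.
4. If $W\le\zeta$, *reject*: erase the last piece and set $W=A\zeta'$.

These steps repeat. Piece $t$ is displayed when a piece of depth $t+B$ first accepts, before the next write. If a displayed piece is about to be erased, the rule gives up and completes the output without scoring.

The reset $A\zeta'$ charges a parent for a rejected child, allowing for the chance that the child itself was the onset. Repeated rejections set the rollback distance.

The guarantee needs neither independence nor known score laws.

**Assumption 1 (Conditional moments).** *Given the full history, including which prefixes are faithful, a child of a faithful prefix is an onset with probability at most $\varepsilon$. Each score yields a number $\ell\in[-\omega,\omega]$ such that, given that history,*

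$$\begin{aligned}&\mathbb E\,e^{-\ell}\le1,&&\mathbb E\,\ell\ge D_0&&\text{on faithful prefixes},\\ &\mathbb E\,e^{\ell}\le1,&&\mathbb E\,\ell\le-D_1&&\text{on unfaithful prefixes}.\end{aligned}$$

The first and last inequalities are SeqGuard's validity and growth conditions. The other two are their mirror images.

**Theorem 2 (Attainment).** *Fix $\varepsilon$, $r>0$, $\beta>1/r$ and $\eta>0$. There are $\zeta$ and $\omega_0>0$, depending only on these four numbers, with the following property. Under Assumption 1 with $\omega\le\omega_0$, or with the Brownian detector, REWIND with $B=\lfloor\beta\log n\rfloor$ is reliable, has $G=O(n)$, and satisfies*

$$\limsup_{n\to\infty}S/n\le(1+\eta)\,c(r).$$

The proof (Appendix A.3) shows that the pieces written after an onset form a subcritical branching process, with mean offspring at most about $e^{-r}$.

## 4 RESULTS

### 4.1 EFFORT AND EXPOSURE: THE EXACT OPTIMUM

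**Corollary 1.** *For the Brownian detector, the infimum of $\limsup S/n$ over all reliable searches is*

$$\frac{2(h+\sinh h)}{D}.$$

*Among those with $G=O(n)$ and buffer at most $\beta\log n$, it is $c(\max\{h,1/\beta\})$. REWIND approaches both values. For fixed $\varepsilon,\beta$ and discrete detectors with $|\ell|\le\omega$, both formulas hold with $D=D_0$ up to a factor tending to 1 as $\omega\to0$.*

So no beam, tree or revisiting scheme saves detector effort per piece over a single draft. The best acceptance threshold is $A=(1-\varepsilon)^{-2}$, which depends on neither the length nor the detector. A buffer of $(\log n)/h$ pieces is free, and one that is shorter by a constant factor costs strictly more.

The formula also has a coding interpretation. As a binary-input channel, the Brownian detector has Shannon capacity $C=D/4$, and an unmonitored output is faithful with probability $p=e^{-nh}$. To leading order in $n$, the optimal total effort is

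$$\frac{\log(1/p)}{C}\Big(1+\frac{h^2}{12}+O(h^4)\Big).$$

For rare errors, rollback converts detector information into faithfulness at capacity. Restarting from scratch takes about $1/p$ attempts.

### 4.2 TOKENS: THE OPTIMAL STREAMING RULE AT EVERY PRICE

Approaching Corollary 1 sends $\zeta$ to 1, which uses many writes. Now let a write cost $\lambda$ units of effort. Define

$$k(z)=(1-\varepsilon)z\log z-g(z)\log g(z),$$

$$u(y,z)=\frac{\varepsilon\log(1/z)+y\log(g(z)/z)}{D_1}+\frac{k(z)}{D_0},$$

$$c_\lambda(r,\zeta)=\frac{r+h}{D_0}+\frac{\lambda(1+y(r))+u(y(r),\zeta)}{(1-\varepsilon)(1-\zeta)}.\tag{2}$$

**Theorem 3 (Optimal streaming rule).** *For every $\lambda\ge0$ and every detector, every reliable streaming search satisfies*

$$\liminf_{n\to\infty}\frac{\lambda G+S}{n}\ \ge\ \inf_{r>0,\ 0<\zeta<1}c_\lambda(r,\zeta).$$

*For the Brownian detector this is exact: REWIND with $B=\lfloor\beta\log n\rfloor$ and $\beta>1/r$ is reliable and has $\limsup(\lambda G+S)/n\le c_\lambda(r,\zeta)$.*

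### 4.3 ONE SCORE PER PIECE

In SeqGuard's setting each piece is scored once, when it is written, and the cost is counted in tokens. The next result allows any fixed $P$ and $Q$.

**Theorem 4 (Token overhead).** *Suppose that each piece is scored exactly once, and that $\mu=\kappa/D_1\le1$. Every reliable search satisfies*

$$\liminf_{n\to\infty}G/n\ \ge\ 1+\mu\log(e/\mu).$$

*As $\varepsilon\to0$, there are reliable streaming searches with $\limsup_nG/n\le1+(1+o(1))\,\mu\log(1/\mu)$.*

The matching rule keeps writing, and erases every piece whose posterior probability of being unfaithful passes a fixed level (Appendix A.5). Each onset then costs about $\log(1/\varepsilon)/D_1$ pieces, however long the output is.

## 5 DISCUSSION AND LIMITATIONS

**The evidence model.** We assume that an onset keeps affecting later scores, as SeqGuard's delay bound does. REWIND also needs fresh evidence on repeated scoring. A deterministic detector can supply this by scoring throwaway continuations, which replaces $P$ by $(1-\varepsilon)P+\varepsilon Q$. We ran no experiments and do not claim that current detectors meet these assumptions.

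**Scope of exactness.** The lower bounds hold for every detector. Theorems 1 and 3 are shown to be tight only when overshoot is absent, or, for Theorem 1, when it vanishes in the limit. The exact constant for a fixed discrete detector at fixed $\varepsilon$ remains open. So does the gain from branching when $\lambda>0$.

## 6 CONCLUSION

The choices of when to interrupt, how far to roll back and how much to withhold can be optimized together. With continuous evidence, a repeated two-threshold test uses the least detector effort of any search, and the least total cost of any streaming rule.

## A PROOFS

### A.1 DECOMPOSING THE COST

For the lower bounds we may assume that $S$ is finite and that the number of operations is bounded for each $n$. Indeed, cut the search off at a bound that it reaches with probability at most $1/n$, and complete the displayed prefix with fresh pieces. This preserves reliability, the buffer and the streaming property. It adds at most 1 to $G$ and needs no further scores. (In Theorem 4, where only $G$ is charged, score the added pieces as usual.)

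Give every potential piece its independent label in advance. Let $L_v$ be the product of $e^\ell$ over the scores taken at $v$. As a function of the labels, the likelihood of the transcript is proportional to $\prod_{v\text{ faithful}}L_v$.

Let $Z_v$ be the prior mean of the factors in the subtree of $v$, given that $v$ is faithful. Then $Z_v=1$ until that subtree is scored, and

$$Z_v=L_v\prod_{x\text{ child of }v}g(Z_x).\tag{3}$$

Let $O_v$ be the product of the remaining factors. It involves only labels and scores outside the subtree. Averaging over the prior with the transcript fixed, put

$$y_v=\frac{\mathbb E_{\rm prior}[O_v;\ \text{parent unfaithful}]}{\mathbb E_{\rm prior}[O_v;\ \text{parent faithful}]}.$$

By Bayes' rule, the events "the parent is unfaithful", "$v$ is an onset" and "$v$ is faithful" have posterior probabilities

$$\frac{y_v}{y_v+g(Z_v)},\qquad\frac{\varepsilon}{y_v+g(Z_v)},\qquad\frac{(1-\varepsilon)Z_v}{y_v+g(Z_v)}.\tag{4}$$

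We evaluate $(y_v,Z_v)$ at the halting time. For streaming searches we also use the *streaming convention*, which evaluates an erased piece at its erasure. This does not change $Z_v$. It makes $y_v$ equal to its value when $v$ was written, because every score in between lies in the subtree of $v$. Under either convention, write

$$\langle f\rangle=\mathbb E\sum_{v\text{ written}}\frac{f(y_v,Z_v)}{y_v+g(Z_v)}.$$

**Lemma 1.** *We have $\langle w(y)(z-1)\rangle=0$, term by term, for every affine $w$. Under the streaming convention this holds for every measurable $w$ with $w(y)=O(1+y)$. In particular, $G=\langle y+g(z)\rangle=\langle1+y\rangle$.*

*Proof.* Condition on labels that make $v$ unfaithful. All scores in its subtree then have law $Q$. Since $Z_v$ is an average of products of likelihood ratios, it is a nonnegative martingale, equal to 1 when $v$ is written.

So $Z_v-1$ has mean zero on the event that $v$ is written and its parent is unfaithful. It also has mean zero on the event that $v$ is written and is an onset. By (4), these are the claims for $w(y)=y$ and $w=\varepsilon$.

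Under the streaming convention, $y_v$ is known when $v$ is written, so we may weight the second identity by $w(y_v)$. The weight is integrable because an onset has posterior probability $\varepsilon/(1+y_v)$ at that time. In all cases the term for $v$ has absolute mean $O(\mathbb P(v\text{ written}))$, so we can sum over $v$. □

Let $v_1,\dots,v_n$ be the output, with values $(y_i,Z_i)$. Let $F_i$ be the final posterior probability that $v_i$ is unfaithful. For $i\ge2$, (4) gives

$$r_i:=\log\frac{F_i}{F_{i-1}}=\log\Big(1+\frac{\varepsilon}{y_i}\Big),\qquad\text{so that } y_i=y(r_i).$$

Put $R=\sum_{i=2}^nr_i$.

**Lemma 2.**

$$D_1S_1=\big\langle\varepsilon\log(1/z)+y\log(g(z)/z)\big\rangle,\qquad D_0S_0\ge\langle k(z)\rangle+\mathbb ER-\log(e/\varepsilon).$$

*Proof.* Take logarithms in (3) and sum over written pieces. Children of unfaithful pieces are unfaithful, so

$$-\sum_{v\text{ unfaithful}}\log L_v=\sum_{v\text{ onset}}\log\frac1{Z_v}+\sum_{\text{parent unfaithful}}\log\frac{g(Z_v)}{Z_v},$$

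$$\sum_{v\text{ faithful}}\log L_v=\sum_{v\text{ faithful}}\log Z_v-\sum_{\text{parent faithful}}\log g(Z_v)+\sum_{\text{depth }1}\log g(Z_v).$$

Every term is bounded in absolute value by the sum of $|\ell|$ over all scores, which is integrable. By Wald's identity the left sides have means $D_1S_1$ and $D_0S_0$. Replacing indicators by the probabilities (4) gives the first claim, and

$$D_0S_0=\langle k\rangle+\mathbb E\sum_{\text{depth }1}\log g(Z_v).$$

At depth 1 we have $y_v=0$, so $1/g(Z_v)-1$ has mean zero by Lemma 1. Add it to each term of the last sum. The terms become nonnegative, and we keep only the one for $v_1$, which is at least $\log g(Z_1)-1$. Finally, $g(Z_1)=\varepsilon/F_1$ and $F_1=F_ne^{-R}\le e^{-R}$. □

Fix $\eta\in(0,1)$ and $M\ge1$. Let $\mathcal T=\{2\le i\le n:Z_i\ge M\}$ if $F_n\le\eta$, and let $\mathcal T$ be empty otherwise.

**Lemma 3.** *For a reliable search, $\mathbb E|\mathcal T|=n-o(n)$. If $f,\varphi\ge0$ and $f(y,z)\ge(1-\varepsilon)z\,\varphi(y)$ for all $z\ge M$, then*

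$$\langle f\rangle\ge(1-\eta)\,\mathbb E\sum_{i\in\mathcal T}\varphi(y_i).$$

*Proof.* Reliability means $\mathbb EF_n\to0$. By (4), $1-F_n=\prod_{i\le n}(1+\kappa/Z_i)^{-1}$. So when $F_n\le\eta$, the number of $i$ with $Z_i<M$ is bounded independently of $n$. This proves the first claim.

For the second, keep only the terms of $\langle f\rangle$ indexed by $\mathcal T$. By (4), each is at least $(1-F_i)\varphi(y_i)$, and $F_i\le F_n\le\eta$. □

### A.2 PROOF OF THEOREM 1

**The tangent inequality.** The function $u(y,\cdot)$ is convex. Indeed, $-\log z$ and $\log(1-\varepsilon+\varepsilon/z)$ are convex, and $k''(z)=\varepsilon(1-\varepsilon)/(zg(z))>0$. Moreover, $k(1)=k'(1)=0$, $u(y,1)=0$ and $\partial_zu(y,1)=-\varepsilon(1+y)/D_1$.

For $\lambda\ge0$ define

$$w_\lambda(y)=\inf_{0<\zeta<1}\frac{\lambda(1+y)+u(y,\zeta)}{(1-\varepsilon)(1-\zeta)}.$$

By convexity, $w_0(y)=\kappa(1+y)/D_1$, which is *affine*. In general $w_0\le w_\lambda=O(1+y)$. Put

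$$f(y,z)=\lambda(1+y)+u(y,z)+(1-\varepsilon)w_\lambda(y)(z-1).$$

For $z<1$, we have $f\ge0$ by the definition of $w_\lambda$. For $z\ge1$, use $g(z)\ge z^{1-\varepsilon}$ and $w_0\le w_\lambda$ to get

$$f(y,z)\ge(1-\varepsilon)w_\lambda(y)(z-1-\log z)+k(z)/D_0\ge0.$$

Also $k(z)/((1-\varepsilon)z)\to h$ as $z\to\infty$. So for large enough $M$, Lemma 3 applies with $\varphi=(1-\eta)(w_\lambda+h/D_0)$. Lemmas 1–3 now give

$$\lambda G+S\ \ge\ (1-\eta)^2\,\mathbb E\sum_{i\in\mathcal T}\Big(w_\lambda(y(r_i))+\frac h{D_0}\Big)+\frac{\mathbb ER-\log(e/\varepsilon)}{D_0}.\tag{5}$$

This holds for every search when $\lambda=0$, and for streaming searches at every $\lambda$.

**No buffer constraint.** Take $\lambda=0$ and a subsequence on which $S/n$ tends to its lower limit, which we may assume finite. By (5), $\mathbb ER=O(n)$. Pass to a further subsequence with $\mathbb ER/n\to r$. Since $y(\cdot)$ is convex and decreasing, Jensen's inequality gives

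$$\mathbb E\sum_{i\in\mathcal T}y(r_i)\ \ge\ \mathbb E|\mathcal T|\cdot y\big(\mathbb ER/\mathbb E|\mathcal T|\big).$$

Thus $r>0$, because $y(0+)=\infty$. Letting $n\to\infty$ and then $\eta\to0$ in (5) gives $\lim S/n\ge c(r)$.

**The buffer.** It remains to show that $r\ge1/\beta$ under the extra hypotheses. Let $\pi_v$ be the running posterior probability that $v$ is an onset. For $v$ of depth greater than $B+1$, let $v^-$ be its ancestor $B+1$ levels up, and put $X_v=\pi_{v^-}/\pi_v$.

These posterior odds form a nonnegative martingale given that $v$ is an onset. They do not move on scores inside the subtree of $v$, since both hypotheses give those scores law $Q$. By the factorization behind (4), a score outside the subtree has the same predictive law whether $v$ is an onset or faithful. So $X_v$ is also a martingale given that $v$ is faithful.

Put $\Lambda=\log n$. Each of the following exceptional sets has expected size $o(n)$.

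1. Written faithful $v$ whose final $X_v$ exceeds $\Lambda$ times its value at writing. Markov's inequality bounds the expected number by $G/\Lambda$.
2. Written faithful $v$ whose posterior probability of being faithful was below $1/\Lambda$ at writing. The expected number is at most $G/\Lambda$. All other written faithful $v$ have $\pi_v\ge\kappa/\Lambda$ at writing, because $Z_v=1$ then.
3. Indices $t$ for which the martingale $\mathbb P(v_t\text{ is an onset}\mid\text{data so far})$ ever exceeds $\Lambda/n$. The initial values sum to at most 1, so Ville's inequality bounds the expected number by $n/\Lambda$.
4. Indices $t$ with $t\notin\mathcal T$ or $y_t>\Lambda$. Here use Lemma 3 and $\mathbb E\sum_{\mathcal T}y_i=O(n)$, which follows from (5).

Suppose that the output is faithful, that $t'=t+B+1\le n$, and that neither $t$ nor $v_{t'}$ is exceptional. When $v_{t'}$ is written, $v_t$ is already displayed. The martingale in item 3 then equals $\pi_{v_t}$, so $X_{v_{t'}}\le\Lambda^2/(\kappa n)$. Hence at the halting time $X_{v_{t'}}\le\Lambda^3/(\kappa n)$.

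At that time $\pi_{v_t}=F_t\,\varepsilon/(y_t+\varepsilon)$ and $\pi_{v_{t'}}\le F_{t'}$. Therefore

$$\sum_{i=t+1}^{t'}r_i=\log\frac{F_{t'}}{F_t}\ \ge\ \log\frac{\kappa n}{\Lambda^3(1+\Lambda/\varepsilon)}=(1-o(1))\log n.$$

The expected number of such $t$ is $n-o(n)$, and each $r_i\ge0$ lies in at most $B+1$ of these windows. So $(B+1)\,\mathbb ER\ge(1-o(1))\,n\log n$, which gives $r\ge1/\beta$. □

### A.3 PROOF OF THEOREM 2

We analyze the rule without its give-up clause, running it until a piece of depth $n'=n+B$ accepts. All probability bounds are conditional on the full history. For the Brownian detector, set $\omega=0$.

**One test.** Each run of step 2 starts from some $s\in\{1,A\zeta'\}\subset(\zeta,A)$. By the drift conditions it has finite mean duration. Optional stopping for the supermartingale $W$ bounds the probability that an unfaithful piece accepts by $a(s)$. Optional stopping for $1/W$ bounds the probability that a faithful piece rejects by $b(s)$. Here

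$$a(s)=\frac{s-\zeta e^{-\omega}}{A-\zeta e^{-\omega}},\qquad b(s)=\frac{1/s-e^{-\omega}/A}{1/\zeta-e^{-\omega}/A}.$$

**Unfaithful pieces.** The expected number of children of an unfaithful piece is at most

$$\rho=\frac{a(1)}{1-a(A\zeta')}=e^{-r}\,\frac{1-\zeta e^{-\omega}}{1-\zeta}.$$

So an onset has at most $\rho^j$ expected descendants $j$ levels down.

**Faithful pieces.** Put $b_1=b(1)$ and $b_2=b(A\zeta')$, and define

$$\psi(q)=\frac{b_2}{1-(1-b_2)g(q)},\qquad\Phi(q)=b_1+(1-b_1)g(q)\psi(q).$$

Suppose that $\Phi(q)\le q<1$. We claim that a newly written faithful piece is erased with probability at most $q$. We also claim that a faithful piece resuming after a child's erasure is erased with probability at most $\psi(q)$.

Use downward induction on depth. Each child of a faithful piece is erased with probability at most $g(q)$; at depth $n'$ an acceptance simply halts the rule. The second claim then follows by induction on the number of tests, since $\psi=b_2+(1-b_2)g(q)\psi$. The first follows from $\Phi(q)\le q$.

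When $\omega=0$, we have $b(s)+(1-b(s))\zeta/A=\zeta/s$. Hence

$$\psi(\zeta)=\frac{\zeta}{A\zeta'}<e^{-r},\qquad\Phi(\zeta)=\zeta.$$

Also $\Phi(1)=1$ and $\Phi$ is strictly convex, so $\Phi(q)<q$ on $(\zeta,1)$. By continuity, for small $\omega$ we can choose $q=q(\omega)\to\zeta$ such that

$$\Phi(q)\le q,\qquad\psi(q)\le\rho,\qquad\beta\log(1/\rho)>1.$$

At $\omega=0$ take $q=\zeta$.

**Writes.** Let $N_f,N_e,N_o,N_u$ be the expected numbers of faithful pieces, erased faithful pieces, onsets and unfaithful pieces. A further faithful piece is written at a given depth only after the previous one is erased. Together with the bounds above, this gives

$$N_f\le\frac{n'}{1-q},\qquad N_o\le\kappa N_f\le\kappa(n'+N_e),\qquad N_u\le\frac{N_o}{1-\rho}.\tag{6}$$

In particular the rule halts and $G=O(n)$.

**Reliability.** Suppose that a displayed piece is unfaithful or is later erased. Then some written piece $v$ has an ancestor $B$ levels up that is unfaithful or is later erased. There are three cases.

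- The piece $v$ is faithful. Then its $B$ nearest ancestors must each resume and be erased. This contributes at most $N_f\psi(q)^B$.
- The onset of $v$ is $j<B$ levels above it. Then $B-j$ faithful ancestors must be erased. This contributes at most $N_o\rho^j\psi(q)^{B-j}$ for each $j\ge0$.
- Some onset has a descendant $B$ levels down. This contributes at most $N_o\rho^B$.

The total is $O(nB\rho^B)=o(1)$. So the rule is reliable, and the give-up clause adds only $o(n)$ expected writes.

**Scores.** Ignore overshoot for a moment. The tests of an erased piece with $j$ children accumulate evidence $\log\zeta+j\log(1/\zeta')$. The tests of a surviving piece with $j$ erased children accumulate $\log A+j\log(1/\zeta')$.

Because $A\zeta'>\zeta$, an unfaithful piece with $j$ children therefore has $-\sum\ell\le\log(1/\zeta)+j\log\zeta'+\omega$, whether or not it survives. The expected total number of children of unfaithful pieces is $N_u-N_o$. Optional stopping in each test gives

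$$D_1S_1\le N_u\big(\log(\zeta'/\zeta)+\omega\big)+N_o\log(1/\zeta').\tag{7}$$

At most $n'$ faithful pieces survive. In expectation, faithful pieces have at most $N_e+N_o$ erased children and make at most $N_f+N_o+1$ acceptances. Hence

$$\begin{aligned}D_0S_0&\le n'\log A+N_e\log\zeta+(N_e+N_o)\log(1/\zeta')+\omega(N_f+N_o+1)\\&\le n'\big(r+h+\kappa\log(1/\zeta')\big)+N_e\big(\log\zeta-(1+\kappa)\log\zeta'\big)+\omega(N_f+N_o+1).\end{aligned}\tag{8}$$

The coefficient of $N_e$ is nonpositive, because $\zeta'\ge\zeta^{1-\varepsilon}$. Drop that term, insert (6), divide by $n$, and let $n\to\infty$ and then $\omega\to0$. The bounds on $D_0S_0/n$ and $D_1S_1/n$ become

$$r+h+\kappa\log\frac1{\zeta'}\qquad\text{and}\qquad\frac{\varepsilon\log(1/\zeta)+y(r)\log(\zeta'/\zeta)}{(1-\varepsilon)(1-\zeta)},\tag{9}$$

where we used $\varepsilon/(1-e^{-r})=y(r)+\varepsilon$. As $\zeta\uparrow1$, these tend to $r+h$ and $\kappa(1+y(r))$. Choose $\zeta$ first and then $\omega_0$. □

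### A.4 PROOF OF COROLLARY 1 AND THEOREM 3

**Corollary 1.** The function $c$ is strictly convex. Since $\kappa\varepsilon=4\sinh^2(h/2)$, its minimizer solves

$$\sinh(r/2)=\sqrt{D_0/D_1}\,\sinh(h/2).$$

When $D_0=D_1=D$, this gives $r=h$ and $Dc(h)=2h+\kappa+\varepsilon=2(h+\sinh h)$. Apply Theorems 1 and 2, using continuity of $c$ at $r=1/\beta$.

For a discrete detector, $D_0=\mathbb E_Q[\ell e^\ell-e^\ell+1]$ and $D_1=\mathbb E_Q[e^\ell-1-\ell]$. If $|\ell|\le\omega$, both integrands equal $(1+O(\omega))\ell^2/2$. So $D_0/D_1\to1$, and the same two theorems apply. □

**Theorem 3, lower bound.** In (5), use $R\ge\sum_{\mathcal T}r_i$ and

$$w_\lambda(y(r))+\frac{r+h}{D_0}=\inf_\zeta c_\lambda(r,\zeta).$$

Then let $n\to\infty$ and $\eta\to0$.

**Theorem 3, attainment.** For the Brownian detector, Appendix A.3 applies to every $\zeta$, with $q=\zeta$ and $\rho=e^{-r}$. It proves reliability, and (6) gives

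$$\limsup G/n\le\frac{1+y(r)}{(1-\varepsilon)(1-\zeta)}.$$

The test probabilities are now exact. A faithful piece at depth $n'-j$ is erased with probability $q_j$, where $q_0=b_1\le\zeta$ and $q_{j+1}=\Phi(q_j)$. Thus $q_j\uparrow\zeta$, the least fixed point of $\Phi$.

At each depth up to $n$ we have $j\ge B\to\infty$, and a faithful piece survives there with probability $1-o(1)$. So the expected number of faithful pieces erased at that depth is $(1-o(1))q_j/(1-q_j)$. It follows that $N_e\ge(1-o(1))\,n\zeta/(1-\zeta)$. Keeping the nonpositive term in (8) gives

$$\limsup\frac{D_0S_0}{n}\le r+h+\frac{k(\zeta)}{(1-\varepsilon)(1-\zeta)}.$$

Combining these two bounds with the second expression in (9) gives (2). □

### A.5 PROOF OF THEOREM 4

**Lower bound.** The expected number of unfaithful pieces is now $S_1$. The expected number of faithful pieces is $\langle(1-\varepsilon)z\rangle=\langle1-\varepsilon\rangle$. Put $m=1+\mu\log(e/\mu)\ge1$. Lemmas 1 and 2 give $G=\langle f\rangle$, where

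$$f(y,z)=(1-\varepsilon)\big[1-\mu\log z+m(z-1)\big]+\frac y{D_1}\big[\log(g(z)/z)+\varepsilon(z-1)\big].$$

The second bracket is at least $\varepsilon(z-1-\log z)\ge0$. The first is minimized at $z=\mu/m$, where it equals $\mu\log m\ge0$, and it is asymptotic to $mz$ as $z\to\infty$. Lemma 3 gives $G\ge(1-\eta)^2m\,(n-o(n))$. Let $\eta\to0$.

**Upper bound: one epoch.** Fix $\theta\in(1/2,1)$ and $\eta\in(0,1)$, and let $\varepsilon\le1/e$. Start from a faithful prefix and make $N=\lceil\sqrt n\rceil$ writes. Let $F$ be the posterior probability that the current draft is unfaithful. After each score, erase pieces until $F<\theta$.

Let $U$ be the expected number of unfaithful pieces written. A piece is erased only when it is unfaithful with posterior probability at least $\theta$. So at most $U(1-\theta)/\theta$ faithful pieces are erased in expectation, and the draft gains at least $N-U/\theta$ faithful pieces in expectation.

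To bound $U$, follow the convex function $H(F)=F\operatorname{logit}F$, with $H(0)=0$.

- A write raises $F$ by some $d\le\varepsilon$. By convexity it changes $H$ by at least $H(d)\ge-\varepsilon\log(1/\varepsilon)$.
- A score preserves the mean of $F$ and raises the mean of $H$ by $FD_1$. These increases total $D_1U$.
- A rollback from $F$ to $F'<\theta$ lowers $H$ by at most $H'(\chi)(F-F')+H(F)\mathbf 1\{F>\chi\}$, for any $\chi\in(\theta,1)$.

The drops $F-F'$ have expected sum at most $\varepsilon N$, since only writes raise the mean of $F$. Just before a score, the posterior is some $F^\circ\le(1+\theta)/2$. After that score,

$$\mathbb E\big[H(F)\mathbf 1\{F>\chi\}\big]=F^\circ\,\mathbb E_Q\big[(\operatorname{logit}F^\circ-\ell)\,\mathbf 1\{\operatorname{logit}F^\circ-\ell>\operatorname{logit}\chi\}\big].$$

Since $\mathbb E_Q|\ell|<\infty$, we can choose $\chi$ independently of $\varepsilon$ so that this is at most $\eta D_1F^\circ$. The epoch starts with $H=0$ and ends with $H\le H(\theta)$. Therefore

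$$(1-\eta)D_1U\le H(\theta)+N\varepsilon\big(\log(1/\varepsilon)+H'(\chi)\big).\tag{10}$$

**Upper bound: joining epochs.** At the end of an epoch, test the draft by repeatedly writing, scoring and erasing one extra piece. These scores are i.i.d. with law $(1-\varepsilon)P+\varepsilon Q$ if the draft is faithful, and $Q$ otherwise. So $O(\log n)$ of them decide the question with error at most $1/n$.

While the test fails, erase $\lceil\sqrt N\rceil$ pieces and test again, stopping at the start of the epoch at the latest. This costs $o(N)$ writes. If the tests are correct, it leaves a faithful draft and loses $o(N)$ faithful pieces.

With error-free tests, the gains of successive epochs are i.i.d. in $[0,N]$. By (10) their mean is at least $(1-\nu-o(1))N$, where

$$\nu=\frac{\varepsilon\,(\log(1/\varepsilon)+H'(\chi))}{\theta(1-\eta)D_1},$$

and $\nu<1$ for small $\varepsilon$. Run $\lceil(1+\varepsilon)n/((1-\nu)N)\rceil$ epochs and display the first $n$ pieces, padding with fresh ones if needed.

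There are $O(n^{3/4})$ tests, so all are correct with probability $1-o(1)$. By Chebyshev's inequality, the total gain reaches $n$ with probability $1-o(1)$. The search is therefore reliable and streaming, with $\limsup G/n\le(1+\varepsilon)/(1-\nu)$. Let $\varepsilon\to0$, and then $\theta\to1$ and $\eta\to0$. □
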